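# Optimal Joint Push–Pull Edge Caching for Dynamic Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an edge cache that serves content which keeps changing at a back-end database. Only the database sees the updates, and only the cache sees the requests. Abolhassani, Tadrous, Eryilmaz and Yüksel found the optimal push-only and pull-only policies, and combined them by assigning each item to the better of the two. We solve the joint problem, in which both sides may refresh the same item and the cache may draw inferences from the silence of the database. For every nondecreasing unbounded aging cost, a *lease* is optimal among all randomized, history-dependent policies. The cache runs a timer and pulls at the first request after expiry. Before expiry, the database pushes at an age threshold that rises with time. For linear aging costs, this policy always beats pull strictly, and we determine exactly when it beats push. We also find its limiting gain for large fetching costs. Finally, we obtain the optimal cost under an average buffer constraint, and achieve a fraction $1-O(B^{-1/2})$ of the optimal saving under a hard buffer of size $B$.

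## I. Introduction

News feeds, social networks and other real-time services change their content while copies of it sit in edge caches. Refreshing a copy uses the backhaul, and serving an old copy displeases the user. The tradeoff is difficult because the relevant information is split. The database knows how stale the copy is, while the cache knows when the copy is needed.

Staleness is measured in [2] by the *Age-of-Version* (AoV), the number of updates that the copy has missed. With this metric and a linear aging cost, Abolhassani, Tadrous, Eryilmaz and Yüksel [1] prove that an age threshold is optimal when the database alone refreshes an item. They prove that a time threshold is optimal when the cache alone does so. Their combined policy [1, Theorem 3] pushes an item if its ratio of request rate to update rate exceeds a threshold between 1 and 2, and pulls it otherwise. Later work treats pull-based caching under an average buffer constraint [3] and under a hard one [4]. Koley and Singh [4] point out that push-based caching with evictions remains to be investigated.

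In all of these works, one side controls each item. Protocols that share control are well known in distributed systems. Examples are the leases of Gray and Cheriton [5], adaptive leases [6] and adaptive push–pull [7]. The lease mechanism is therefore not ours. To our knowledge, however, neither it nor any other protocol has been proved optimal for the joint problem, where the only available lower bound has been the genie-aided cost of [1].

The joint problem is a dynamic team problem with signaling. The absence of a push tells the cache something about the age, and what it tells depends on the policy of the database. Such signaling can destroy the optimality of classical threshold rules [8], and alternating best responses does not certify a global optimum. We avoid the beliefs of the cache altogether. Instead, we reveal the cache's plan to the database and use a clock that runs only while the cache is willing to serve its copy. This gives a lower bound for all policies, and a lease attains it.

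The results and the layout of the paper are as follows.

- In Section II, we formulate the joint problem, with a general aging cost and a price for storage.
- In Section III, we give an optimal policy and its cost. This is our main result.
- In Section IV, we compare it with the combined policy of [1]. The improvement is strict for every item that [1] pulls. It remains strict up to request-to-update ratios of order $(c_f/c_a)^{1/3}$, where $c_f$ and $c_a$ are the fetching and aging costs, and this order is sharp. We also quantify the gain and the remaining distance to the genie.
- In Section V, we treat finite buffers with pushes, pulls and evictions together. Section VI concludes.

## II. System Model

We use the hierarchy of [1], with one database, one edge cache and $N$ items of unit size.

**Demand and Generation Dynamics:** Requests for item $n$ form a Poisson process of rate $\mu_n=\beta p_n>0$, where $\beta$ is the total request rate and $(p_n)$ is the popularity profile. Updates of item $n$ form a Poisson process $A_n$ of rate $\lambda_n>0$. These processes are independent. Together with an independent random seed, they generate the filtration $(\mathcal F_t)$.

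**Age Dynamics:** The age $\Delta_n(t)$ is the number of updates of item $n$ since its last fetch. A fetch is either a push by the database or a pull by the cache.

**Fetching, Aging and Storage Costs:** A fetch costs $c_f>0$. Serving a copy of age $k$ costs $c(k)$, where $c$ is nondecreasing and unbounded and $c(0)=0$. Storing a copy costs $w\ge0$ per unit time. The unlimited-buffer model of [1] is the case $c(k)=c_ak$ and $w=0$. The price $w$ will serve as a Lagrange multiplier in Section V.

**Joint Policies:** For each item, a policy specifies the following. We drop the item index when no confusion can arise.

- Fetch times $0=t_0<t_1<\cdots$, which are $(\mathcal F_t)$-stopping times, finitely many in each bounded interval. The fetch at time $0$ is free, and $t_i=\infty$ if there is no $i$th fetch.
- Predictable $\{0,1\}$-valued processes $a(t)\le y(t)$. Here $y(t)=1$ means that a copy is stored, and $a(t)=1$ means that a request at time $t$ would be answered from that copy. A discarded copy returns only through a fetch.

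A request with $a(t)=1$ costs $c(\Delta(t-))$. A request with $a(t)=0$ forces a fetch at time $t$ and is served fresh.

**Information Constraint:** Between two fetches of an item, the cache cannot see the updates of that item. For item $n$, let $\mathcal H_i$ be generated by $\mathcal F_{t_i}$ and the entire paths of all the Poisson processes other than $A_n$. A policy is *admissible* if, for every $n$ and $i$, there is an $\mathcal H_i\otimes\text{Borel}$-measurable $\{0,1\}$-valued process $a_i$ such that

$$a(t_i+s)=a_i(s),\qquad 0<s\le t_{i+1}-t_i. \tag{1}$$

Thus $a_i(s)$ is what the cache would do at elapsed time $s$ if no new fetch had occurred.

Condition (1) holds for every protocol in which the cache learns about the updates of an item only from the contents and timing of that item's fetches. It permits randomization, unlimited memory, inference from silence, and evictions that depend on other items. It places no restriction on the information used for pushing. It excludes unpriced version messages, such as free invalidations or version numbers carried by the fetch of another item. The push, pull and combined policies of [1] are admissible, while the genie-aided policy is not.

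**Problem Statement:** Let $\mathrm{Cost}_n(t)$ be the total cost of item $n$ during $(0,t]$. We seek an admissible policy that minimizes

$$J=\limsup_{t\to\infty}\frac1t\sum_{n=1}^N\mathbb E\,\mathrm{Cost}_n(t). \tag{2}$$

## III. Joint Push–Pull Edge Caching

In this section we solve (2) without a buffer constraint. A *lease* is given by a timer $T\in[0,\infty]$ and deadlines $r_k\in(0,\infty]$. With $s$ denoting the time since the last fetch, it operates as follows.

- The cache serves its copy while $s\le T$. It then discards the copy and pulls at the next request.
- When an update raises the age to $k$, the database pushes if and only if $T-s>r_k$.

Both sides know $s$, so no further messages are needed. Pure push is a lease with $T=\infty$, and pure pull is a lease with all $r_k=\infty$.

Fix an item and a trial value $\theta>0$ of its average cost. Define

$$x=\frac\theta\mu,\qquad g_k=\theta-w-\mu c(k),\qquad P_k=\frac1\lambda\sum_{j\ge k}g_j^+,\qquad m=\min\{k\ge0:g_k\le0\}. \tag{3}$$

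Let $W_0,W_1,\ldots$ solve

$$W_k(r)=\left[xe^{-\lambda r}+\int_0^re^{-\lambda u}\big(g_k+\lambda W_{k+1}(r-u)\big)\,du\right]^+,\qquad r\ge0. \tag{4}$$

Lemma 1 in Appendix A shows that these functions are well defined. Suppose that time earns $\theta$ per unit. Then $W_k(r)$ is the best expected net reward until the next fetch, when the age is $k$ and the timer has $r$ left to run. With $\inf\emptyset=\infty$, put

$$r_k=\inf\{r:W_k(r)=0\},\qquad V(\theta)=\sup_{T\ge0}W_0(T), \tag{5}$$

$$T^*=\inf\{T\ge0:\ \lambda\,(W_0(T)-W_1(T))\ge g_0\}. \tag{6}$$

**Theorem 1.** *For each item $n$, the equation $V(\theta)=c_f$ has a unique solution $\theta=C_n^*(w)$. Every admissible policy satisfies*

$$\mathbb E\,\mathrm{Cost}_n(t)\ge C_n^*(w)\,t-c_f\qquad\text{for all }t>0. \tag{7}$$

*The lease with timer (6) and deadlines (5), evaluated at $\theta=C_n^*(w)$, has average cost $C_n^*(w)$. Hence these leases solve (2), and the optimal cost is $\sum_nC_n^*(w)$. The deadlines are positive and nonincreasing in $k$, and $r_k<\infty$ exactly when $g_k<0$.*

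**Proof.** We bound the net reward between two fetches of any policy by $V(\theta)$, and then show that the lease attains this bound. The complete proof is in Appendix A. ∎

When $T^*$ is finite, the push threshold rises without bound as expiry approaches. The database tolerates a stale copy near expiry because the cache is about to stop serving it.

The policy is easy to compute. Fix $M\ge m$, set $W_M=0$, and evaluate (4) downward in $k$. Since the true $W_M$ lies in $[0,x]$, iterating (4) shows that the error in $W_0(T)$ is at most $x\,\mathbb P(\mathrm{Poisson}(\lambda T)\ge M)$. The function $V$ is increasing, so its root can be found by bisection.

## IV. Gain over Combined Caching

In this section we take $c(k)=c_ak$ and $w=0$, as in [1]. We consider one item and write

$$C^*=C^*(0),\qquad \rho=\mu/\lambda,\qquad K=c_f/c_a.$$

The optimal push, pull and genie-aided costs are, by [1, Theorems 1 and 2, Proposition 2],

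$$C^B=\min_{j\ge1}\Big\{\frac{\mu c_a(j-1)}2+\frac{\lambda c_f}j\Big\},\qquad C^E=\lambda c_a\big(\sqrt{1+2\rho K}-1\big),$$

$$C^G=\min_{j\ge0}\frac{\mu c_a\,j(j-1)/2+\lambda c_f}{j+1/\rho},$$

where $j$ ranges over integers. The combined policy pays $C^B$ or $C^E$ for each item. Since $P_0=\max_j\sum_{k<j}g_k/\lambda$, the push, joint and genie-aided costs are the respective roots of

$$P_0(\theta)=c_f,\qquad V(\theta)=c_f,\qquad \theta/\mu+P_0(\theta)=c_f. \tag{8}$$

### A. When the Gain Is Strict

**Theorem 2.** *The following statements hold.*

*(a) Pure pull is never optimal: $C^*<C^E$.*

*(b) Evaluate (3) and (4) at $\theta=C^B$, and let*

$$\Gamma=x-\frac{g_{m-1}}\lambda+\lambda\int_0^\infty e^{\lambda r}W_m(r)\,dr\in(-\infty,\infty].$$

*Then $C^*=C^B$ if $\Gamma\le0$, and $C^*<C^B$ if $\Gamma>0$.*

*(c) If $\rho^2(\rho+1)\le2K$, then $C^*<\min\{C^B,C^E\}$.*

*(d) Suppose that $\sqrt{2K/\rho}$ is an integer, as in the closed-form cost of [1]. Then this integer is $m$. Moreover, $C^*<C^B$ if $\rho\le1.3\,(2m-1)$, and $C^*=C^B$ if $\rho\ge1.45\,(2m-1)$.*

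**Proof.** See Appendix B. ∎

The combined policy hands an item to the database once $\rho$ exceeds a number between 1 and 2. By (c), this cannot be optimal until $\rho$ is of order $K^{1/3}$. By (d), that order cannot be increased.

### B. Size of the Gain

Let $\xi$ be a standard normal variable, and define

$$\psi(y)=\Big(1-\frac{\rho y^2}2\Big)\mathbf 1\big\{y\le\sqrt{2/\rho}\big\},\qquad \gamma(\rho)=\sup_{s\in\mathbb R}\mathbb E\,\psi(s+\xi).$$

**Theorem 3.** *Fix $\lambda,\mu,c_a$ and let $c_f\to\infty$. Then*

$$\frac{C^B-C^E}{\lambda c_a}\to1-\frac\rho2,\qquad \frac{C^B-C^*}{\lambda c_a}\to\gamma(\rho),\qquad \frac{C^B-C^G}{\lambda c_a}\to1.$$

*Moreover, $\max\{0,1-\rho/2\}<\gamma(\rho)<1$ for every $\rho>0$.*

**Proof.** See Appendix C. ∎

All four costs have the leading term $\sqrt{2\lambda\mu c_ac_f}$, so in this regime even the genie gains only an additive amount. At $\rho=2$, push and pull tie in the limit. Taking $s=1/2$ there gives

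$$\gamma(2)\ge\tfrac32\phi(\tfrac12)-\tfrac14\Phi(\tfrac12)>0.355,$$

where $\phi$ and $\Phi$ are the normal density and distribution function. The lease thus closes more than 35% of the gap between the combined policy and the genie, with no additional information.

Theorem 1 also determines the worst-case price of splitting the information.

**Proposition 1.** *We always have $C^*\le2C^G$, and the constant 2 cannot be reduced.*

**Proof.** By Lemma 1, $V(\theta)\ge\max\{\theta/\mu,P_0(\theta)\}$. By Lemma 2, $V(2\theta)\ge2V(\theta)$. Hence $V(2\theta)\ge\theta/\mu+P_0(\theta)$, and (8) gives the bound.

Now fix $\lambda,c_a$ and $\rho>1$, and let $c_f\to0$. Eventually $C^B=\lambda c_f$ and $m=1$. Lemma 1 gives $W_1(r)\le(x+g_1r)^+$, so $\Gamma=c_f/\rho-c_f+O(c_f^2)<0$. Thus $C^*=\lambda c_f$, whereas $C^G\le\lambda c_f/(1+1/\rho)$. Let $\rho\downarrow1$. ∎

## V. Caching with a Buffer Constraint

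We return to a general aging cost. Storage is free, but the buffer has integer size $B\ge1$. The *hard* constraint is $\sum_ny_n(t)\le B$ for all $t>0$. The *average* constraint is

$$\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\sum_ny_n(s)\,ds\le B.$$

Unlike [1, Proposition 3], we allow evictions and charge $c_f$ for every miss. A system without a cache pays $\beta c_f$, so we call $\beta c_f-J$ the *saving* of a policy. Define

$$D(B)=\sup_{w\ge0}\Big\{\sum_{n=1}^NC_n^*(w)-wB\Big\},\qquad \alpha_B=1-\frac{B^B/B!}{\sum_{k=0}^BB^k/k!}.$$

**Theorem 4.** *(a) Under the average constraint, the infimum of $J$ over admissible policies equals $D(B)$.*

*(b) Under the hard constraint, every admissible policy has $J\ge D(B)$. For every $\varepsilon>0$, there is a policy of leases with randomized admission that obeys the hard constraint and satisfies*

$$\beta c_f-J\ge\alpha_B\big(\beta c_f-D(B)\big)-\varepsilon.$$

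**Proof.** See Appendix D. ∎

Here $\alpha_1=1/2$, $\alpha_{10}>0.78$, and $\alpha_B=1-\sqrt{2/(\pi B)}+O(1/B)$. The guarantee is uniform in the number of items and their rates. The passage from (a) to (b), including the constant $\alpha_B$, uses the maximum-entropy admission method of Aminian, Niazadeh and Nuti [9]. Our contribution here is the benchmark $D(B)$ and the fact that leases achieve it.

## VI. Conclusion

We determined an optimal way for a database and an edge cache to share the refreshing of dynamic content. The cache needs only a timer, and the database needs an age threshold that rises as the timer runs down. Assigning each item to one side, as in [1], is optimal only for pushed items with $\Gamma\le0$. Leases also achieve the optimal cost under an average buffer constraint, to any desired accuracy. Under a hard constraint our guarantee concerns the saving, and the exact optimum remains open.

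## Appendix

### A. Proof of Theorem 1

We first record the properties of (4). All derivatives in $r$ are right derivatives.

**Lemma 1.** *Equation (4) has a unique solution among sequences of continuous functions that are uniformly bounded on compact intervals. It has the following properties.*

*(i) $W_k(0)=x$ and $0\le W_{k+1}\le W_k\le x+P_k$. Each $W_k(r)$ is convex in $\theta$. For $k\ge m$, $W_k$ is nonincreasing in $r$.*

*(ii) $W_k=0$ on $[r_k,\infty)$. Each $W_k$ is locally Lipschitz, and*

$$W_k'\ge g_k+\lambda(W_{k+1}-W_k), \tag{9}$$

*with equality on $[0,r_k)$.*

*(iii) $W_k(r)\to P_k$ as $r\to\infty$, and $r_k<\infty$ if and only if $g_k<0$.*

**Proof.** Since $g_k\le g_0$, the right side of (4) maps uniformly bounded sequences of continuous functions on $[0,R]$ to sequences of the same kind. It is a contraction in the supremum norm, with factor $1-e^{-\lambda R}$. This gives existence and uniqueness.

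Let $Q_k(r)$ be the expression inside the brackets in (4). Whenever $W_{k+1}(0)=x$,

$$Q_k(r)=\frac{g_k}\lambda(1-e^{-\lambda r})+\mathbb E\,W_{k+1}\big((r-\eta)^+\big), \tag{10}$$

where $\eta$ is exponential with rate $\lambda$. Start the iteration from $W_k\equiv x$. The numbers $g_k$ are nonincreasing in $k$, affine in $\theta$, and nonpositive for $k\ge m$. By (10), every property in (i) is therefore preserved at each step, and it passes to the limit.

On $[0,r_k)$ we have $W_k=Q_k$, and differentiation gives equality in (9). If $g_k\ge0$, then $Q_k(r)\ge xe^{-\lambda r}>0$, so $r_k=\infty$. Hence $r_k<\infty$ implies $g_k<0$. In that case (i) gives $W_k=W_{k+1}=0$ on $[r_k,\infty)$, where (9) reads $0\ge g_k$. This proves (ii).

For all large $k$ we have $g_k<-\lambda x$. Then $W_{k+1}\le x$, and (10) shows that $W_k(r)=0=P_k$ for large $r$. Downward induction in (10), with bounded convergence, gives $Q_k(r)\to g_k/\lambda+P_{k+1}$ for every $k$. The positive part of this limit is $P_k$, and the limit is negative when $g_k<0$. This proves (iii). ∎

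Lemma 1 proves the assertions of Theorem 1 about the deadlines. Next we locate the root and the best timer.

**Lemma 2.** *$V$ is a continuous, strictly increasing bijection of $(0,\infty)$, and $V(\theta)/\theta$ is nondecreasing. Moreover, $V(\theta)=W_0(T^*)$, where $W_0(\infty)=P_0$.*

**Proof.** By Lemma 1, $V$ is convex and $\theta/\mu\le V(\theta)\le\theta/\mu+P_0$. The upper bound is finite and tends to zero as $\theta\downarrow0$. The first sentence follows.

If $m=0$, then $W_0$ is nonincreasing and $T^*=0$, as required. Let $m\ge1$, and put $H_k(r)=e^{\lambda r}W_k'(r)$. Then $H_m\le0$. Differentiating the equality in (9) gives

$$H_k(r)=g_k+\lambda\int_0^rH_{k+1}(u)\,du,\qquad k<m.$$

We claim that each $H_k$ with $k\le m$ stays nonpositive once it is nonpositive. This is clear for $k=m$. Suppose it holds for $k+1$, and that $H_k(r)\le0$. Since $g_k>0$, there is $u<r$ with $H_{k+1}(u)<0$. Then $H_{k+1}\le0$ on $[u,\infty)$, so $H_k$ is nonincreasing there. This proves the claim.

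By (6) and (9), $T^*$ is the first time at which $H_0\le0$. Hence $W_0$ increases up to $T^*$ and is nonincreasing afterwards. ∎

The next lemma is the main step. It says that no schedule of serving and pulling does better than a single timer.

**Lemma 3.** *Let $Z$ be a Poisson process of rate $\lambda$ with respect to a filtration $(\mathcal G_s)$, with $Z(0)=0$. Let the $\{0,1\}$-valued measurable process $a(\cdot)$ and the bounded time $\sigma$ be $\mathcal G_0$-measurable. Then every stopping time $L\le\sigma$ satisfies*

$$\mathbb E\Big[\int_0^La(s)g_{Z(s)}\,ds+x\mathbf 1\{L=\sigma\}\,\Big|\,\mathcal G_0\Big]\le W_0\Big(\int_0^\sigma a(s)\,ds\Big)\le V(\theta). \tag{11}$$

*Suppose that $a\equiv1$, that $\sigma=T<r_0$, and that $L$ is the smaller of $T$ and the first push time of the lease $(T,(r_k))$. Then the first inequality is an equality.*

**Proof.** Let $R(s)=\int_s^\sigma a(u)\,du$ be the serving time that remains, and let

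$$d(s)=W_{Z(s-)+1}(R(s))-W_{Z(s-)}(R(s)).$$

This process is predictable, bounded and nonpositive. Hence $M(s)=\int_0^sd(u)\,(dZ(u)-\lambda\,du)$, stopped at $\sigma$, is a martingale.

The function $R$ is monotone and absolutely continuous. Changing variables between the jumps of $Z$ gives

$$W_{Z(L)}(R(L))=W_0(R(0))+\int_0^L\Big[\lambda d(s)-a(s)W'_{Z(s)}(R(s))\Big]ds+M(L).$$

Where $a(s)=1$, the integrand is at most $-g_{Z(s)}$ for almost every $s$, by (9). Where $a(s)=0$, it equals $\lambda d(s)\le0$. Therefore

$$\int_0^La(s)g_{Z(s)}\,ds+W_{Z(L)}(R(L))\le W_0(R(0))+M(L).$$

Since $W_k\ge0$, $W_k(0)=x$ and $R(\sigma)=0$, we have $W_{Z(L)}(R(L))\ge x\mathbf 1\{L=\sigma\}$. Optional stopping gives (11).

Under the lease, $T-s<r_{Z(s)}$ for almost every $s<L$, so (9) holds with equality along the path. Also $W_{Z(L)}(T-L)=0$ at a push. Every step leading to the first inequality in (11) is thus an equality. ∎

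*Lower bound.* Take $\theta=C^*(w)$, so that $V(\theta)=c_f$. Fix an admissible policy and a horizon $t$. We may assume that the expected cost up to $t$ is finite.

On the event $\{t_i<t\}$, let

$$L_i=\min\{t_{i+1},t\}-t_i,\qquad Z(s)=A_n(t_i+s)-A_n(t_i).$$

Let $X_i$ be the aging and storage cost during $(t_i,t_i+L_i]$. Let $\sigma$ be the smaller of $t-t_i$ and the first $s>0$ such that a request arrives at $t_i+s$ and $a_i(s)=0$. Then $\sigma$ is $\mathcal H_i$-measurable.

By (1), $L_i\le\sigma$, and the number of requests in $(t_i,t_i+L_i]$ that force a fetch is at most $\mathbf 1\{L_i=\sigma\}$. Write $\mathbb E_i$ for expectation given $\mathcal F_{t_i}$. The request process has $(\mathcal F_t)$-intensity $\mu$, so the compensation formula gives

$$\mu\,\mathbb E_i\int_0^{L_i}(1-a_i(s))\,ds\le\mathbb E_i\mathbf 1\{L_i=\sigma\}.$$

The same formula, together with $y\ge a$, gives

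$$\mathbb E_iX_i\ge\mathbb E_i\int_0^{L_i}a_i(s)\big(w+\mu c(Z(s))\big)\,ds.$$

Writing $L_i=\int_0^{L_i}a_i+\int_0^{L_i}(1-a_i)$, we obtain

$$\mathbb E_i[\theta L_i-X_i]\le\mathbb E_i\Big[\int_0^{L_i}a_i(s)g_{Z(s)}\,ds+x\mathbf 1\{L_i=\sigma\}\Big]. \tag{12}$$

Now enlarge $(\mathcal F_t)$ by the entire paths of all the Poisson processes other than $A_n$. By independence, $A_n$ is still Poisson in the enlarged filtration. Let $(\mathcal G_s)$ be that filtration shifted by $t_i$. By the strong Markov property, $Z$ is a $(\mathcal G_s)$-Poisson process. Moreover, $L_i$ is a $(\mathcal G_s)$-stopping time and $\mathcal H_i\subseteq\mathcal G_0$. Lemma 3 therefore bounds the right side of (12) by $c_f$.

The lengths $L_i$ add up to $t$. Summing over $i$ gives

$$\theta t-\mathbb E\sum_{i:\,t_i<t}X_i\le c_f\,\mathbb E\,\#\{i\ge0:t_i<t\}.$$

Every fetch other than $t_0$ is paid for, so (7) follows.

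*Achievability.* A lease is admissible, with $a_i(s)=\mathbf 1\{s\le T\}$, and its cycles between fetches are independent and identically distributed. Let $L$ be the length of a cycle and $X$ its aging and storage cost.

Take a finite $T<r_0$. If the timer expires, the remaining wait has mean $1/\mu$ and costs nothing, so it contributes $x$ to the expected value of $\theta L-X$. The equality case of Lemma 3 thus gives $\mathbb E[\theta L-X]=W_0(T)$. By the renewal-reward theorem, the average cost is

$$\frac{c_f+\mathbb EX}{\mathbb EL}=\theta+\frac{c_f-W_0(T)}{\mathbb EL}. \tag{13}$$

If $T^*$ is finite, then $T^*<r_0$, because either $m\ge1$ and $r_0=\infty$, or $m=0$ and $T^*=0$. By Lemma 2, (13) equals $\theta$ at $T=T^*$.

If $T^*=\infty$, the lease pushes at the first age $k$ with $g_k<0$. Then $\mathbb E[\theta L-X]=P_0=V(\theta)=c_f$, and the average cost is again $\theta$. ∎

### B. Proof of Theorem 2

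(a) Let $\theta=C^E$, and let $\tau>0$ be the optimal pull timer of [1]. The renewal-reward identity for that policy is

$$\mathbb E\int_0^\tau g_{Z(s)}\,ds+x=c_f.$$

Given $Z(\tau/2)=k$, the reward collected after $\tau/2$, including $x$, is at most $x+g_k\tau/2$. This is negative for all $k\ge k_0$, for some $k_0$. Stopping at $\tau/2$ on the event $\{Z(\tau/2)\ge k_0\}$, which has positive probability, therefore gives an expected reward above $c_f$. By Lemma 3, $V(C^E)>c_f$, so $C^*<C^E$.

(b) At $\theta=C^B$ we have $m\ge1$ and $V(\theta)\ge P_0=c_f$. Hence $C^*\le C^B$, with equality exactly when $W_0\le P_0$ everywhere.

Put $U_k(r)=e^{\lambda r}(W_k(r)-P_k)$. For $k<m$ we have $\lambda(P_k-P_{k+1})=g_k$, so the equality in (9) gives

$$U_k(r)=x-P_k+\lambda\int_0^rU_{k+1}(u)\,du,\qquad k<m. \tag{14}$$

Since $U_m=e^{\lambda r}W_m\ge0$, the function $U_{m-1}$ is nondecreasing, and its limit is $\Gamma$.

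If $\Gamma\le0$, then $U_{m-1}\le0$. In particular $x\le P_{m-1}\le P_k$ for all $k<m$. Downward induction in (14) gives $U_0\le0$.

If $\Gamma>0$, then $U_{m-1}$ is eventually above a positive constant. By (14), the same holds successively for $U_{m-2},\ldots,U_0$. Hence $W_0(T)>P_0$ for large $T$.

(c) The definition of $m$ gives $\theta\le\mu c_am$. Therefore

$$c_f=P_0\le\rho c_a\frac{m(m+1)}2,\qquad g_{m-1}\le\frac\theta m.$$

The first inequality and the hypothesis give $\rho(\rho+1)\le m(m+1)$, so $\rho\le m$. The integral in $\Gamma$ is positive, so the second inequality gives $\Gamma>x(1-\rho/m)\ge0$. Now apply (a) and (b).

(d) Let $j=\sqrt{2K/\rho}$. Then $C^B=\mu c_a(j-\frac12)$, so $m=j$ and $g_{m-1}=-g_m=\delta$, where $\delta=\mu c_a/2$. Put $z=\lambda x/\delta=(2m-1)/\rho$.

Use $W_{m+1}\ge0$ in (4), and $W_{m+1}\le W_m$ in the equality in (9). This gives

$$\frac\delta\lambda e^{-\lambda r}\big(1+z-e^{\lambda r}\big)^+\le W_m(r)\le(x-\delta r)^+.$$

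Integrating,

$$(1+z)\ln(1+z)-1\le\frac{\lambda\Gamma}\delta\le e^z-2.$$

The left side is positive for $z\ge1/1.3$, and the right side is negative for $z\le1/1.45$. Apply (b). ∎

### C. Proof of Theorem 3

Choose units in which $\lambda=c_a=1$. Then $\theta=\rho x$ and $g_k=\rho(x-k)$. Put $\bar x=x+\frac12$ and $b=\sqrt{2/\rho}$. We have

$$F(k):=\sum_{j<k}g_j=\frac\rho2\big[\bar x^2-(k-\bar x)^2\big].$$

Hence $P_0=\max_kF(k)=\rho\bar x^2/2+O(1)$.

For bounded stopping times $L$, Dynkin's formula gives $\mathbb E\int_0^Lg_{Z(s)}\,ds=\mathbb EF(Z(L))$. Since $r_0=\infty$, Lemma 3 and its equality case yield

$$W_0(T)=\frac{\rho\bar x^2}2+x\max_{L\le T}\mathbb E\,\Psi_L,\qquad \Psi_L=\mathbf 1\{L=T\}-\frac{\rho\,(Z(L)-\bar x)^2}{2x}.$$

We show that $\sup_T\max_L\mathbb E\Psi_L\to\gamma(\rho)$ as $x\to\infty$. Write $Y=(Z(T)-\bar x)/\sqrt x$. Its mean is $s=(T-\bar x)/\sqrt x$, and its variance is $\bar x/x+s/\sqrt x$.

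*Upper bound.* We have $\Psi_L\le\psi(Y)$ on every path. This is immediate if $L=T$. If $L<T$ and $Y\ge0$, then $\Psi_L\le0\le\psi(Y)$. If $L<T$ and $Y<0$, then $Z(L)\le Z(T)<\bar x$, so $\Psi_L\le-\rho Y^2/2$.

Take any sequence of pairs $(x,T)$ with $x\to\infty$, and pass to a subsequence on which $s$ converges in $[-\infty,\infty]$. If the limit $s_0$ is finite, then $Y$ converges in distribution to $s_0+\xi$. Since $\psi$ is continuous and bounded above, $\limsup\mathbb E\psi(Y)\le\gamma(\rho)$. If the limit is infinite, Chebyshev's inequality gives $\mathbb P(|Y|\le b)\to0$, so $\limsup\mathbb E\psi(Y)\le0$. Finally, $\gamma(\rho)\ge0$ because $\mathbb E\psi(s+\xi)\to0$ as $s\to\infty$.

*Lower bound.* Fix $s$ and let $T=\bar x+s\sqrt x$. Let $S$ be the time at which $Z$ reaches $\lceil\bar x\rceil$, and put $\tilde Y=(T-S)/\sqrt x$. Take $L=S$ if $\tilde Y>b$, and $L=T$ otherwise. This is a stopping time, and

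$$\Psi_L=\Big(1-\frac{\rho Y^2}2\Big)\mathbf 1\{\tilde Y\le b\}+O(1/x).$$

By the central limit theorem, $\tilde Y$ converges in distribution to $s+\xi$. The isometry for the compensated Poisson process gives

$$\mathbb E\big[Z(T)-Z(S)-(T-S)\big]^2=\mathbb E|T-S|=O(\sqrt x),$$

so $Y-\tilde Y\to0$ in probability. The fourth moments of $Y$ are bounded, which gives uniform integrability. Hence $\mathbb E\Psi_L\to\mathbb E\psi(s+\xi)$.

*The three limits.* The left sides in (8) have now been shown to equal $\rho\bar x^2/2+(\kappa+o(1))x$, with $\kappa=0$, $\gamma(\rho)$ and $1$ respectively. Their roots tend to infinity with $K$. Solving the quadratic gives

$$\theta=\sqrt{2\rho K}-\frac\rho2-\kappa+o(1).$$

Also $C^E=\sqrt{2\rho K}-1+o(1)$. The limits follow.

*Bounds on $\gamma$.* We have $\mathbb E\psi(\xi)>\mathbb E[1-\rho\xi^2/2]=1-\rho/2$. Next,

$$e^{s^2/2}\,\mathbb E\psi(s+\xi)=\int\psi(y)e^{sy}\phi(y)\,dy.$$

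As $s\to\infty$, the integral over $y<0$ stays bounded, while the integral over $y>0$ tends to $+\infty$. Hence $\gamma(\rho)>0$.

The continuous function $s\mapsto\mathbb E\psi(s+\xi)$ tends to $-\infty$ and to $0$ at the two ends of the line, so its positive supremum is attained. Since $\psi<1$ almost everywhere, $\gamma(\rho)<1$. ∎

### D. Proof of Theorem 4

*Lower bound.* Charge a fictitious storage price $w$ and sum (7) over the items. Under the average constraint, this gives $J+wB\ge\sum_nC_n^*(w)$. Hence $J\ge D(B)$. The hard constraint implies the average one, so the bound holds in both cases.

*Average constraint.* A *session* of an item starts with a pull and ends when the timer first expires. Pushes restart the timer within a session. The *gain* of a session is $c_f$ times the number of requests served locally, minus its push and aging costs. Discard all copies at time $0$. The total cost is then $c_f$ times the number of requests, minus the gains of all sessions.

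Consider leases with a finite timer $T$ and finite average cost. Each cycle reaches expiry with probability at least $e^{-\lambda T}$, so the length and gain of a session are integrable. For each session of item $n$, draw such a lease independently from a finitely supported distribution. Let $\ell_n$ and $v_n$ be the resulting mean length and mean gain.

Sessions alternate with idle periods of mean $1/\mu_n$. The occupancy and the saving of item $n$ are therefore

$$h_n=\frac{\mu_n\ell_n}{1+\mu_n\ell_n}<1,\qquad u_n=\frac{\mu_nv_n}{1+\mu_n\ell_n}.$$

The attainable pairs $(\ell_n,v_n)$ form a convex set. Its linear-fractional image $\mathcal K_n=\{(h_n,u_n)\}$ is thus convex. It contains $(0,0)$, which corresponds to $T=0$.

By Theorem 1,

$$\sup_{(h,u)\in\mathcal K_n}(u-wh)=\mu_nc_f-C_n^*(w),\qquad w\ge0.$$

When $T^*=\infty$, this follows by letting $T\to\infty$ in (13), since $W_0(T)\to c_f$ and $\mathbb EL\ge(1-e^{-\lambda T})/\lambda$.

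The choice $h_n\equiv0$ is strictly feasible, so Lagrange duality gives

$$\sup\Big\{\sum_nu_n:\ (h_n,u_n)\in\mathcal K_n,\ \sum_nh_n\le B\Big\}=\beta c_f-D(B). \tag{15}$$

This proves (a).

*Hard constraint.* Choose points within $\varepsilon$ of the supremum in (15). Items with $h_n=0$ have $u_n=0$. We never store them, and omit them from here on. Write $\alpha=\alpha_B$. The following choice of weights is that of [9, Section 5.3], and we include the argument for completeness.

The vector $(\alpha h_n)$ lies in the interior of the convex hull of the indicator vectors of sets of at most $B$ items. Hence the convex function

$$(\zeta_n)\longmapsto\ln\sum_{|S|\le B}\exp\Big(\sum_{n\in S}\zeta_n\Big)-\alpha\sum_nh_n\zeta_n$$

is coercive. At its minimizer, put $\nu_n=e^{\zeta_n}$. The distribution $\pi(S)\propto\prod_{n\in S}\nu_n$ on $\{|S|\le B\}$ then satisfies $\pi(n\in S)=\alpha h_n$.

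We claim that $\pi(|S|=B)\le1-\alpha$. This is trivial if there are fewer than $B$ items. Otherwise, let $q$ be the Poisson law of mean $B$, conditioned on $\{0,\ldots,B\}$. It has $q(B)=1-\alpha$ and mean $\alpha B$. By Newton's inequalities, $k!\,\pi(|S|=k)$ is log-concave in $k$, and hence so is the ratio $\pi(|S|=k)/q(k)$.

If this ratio exceeded 1 at $k=B$, it would exceed 1 exactly on an interval $\{j,\ldots,B\}$. We would then have

$$\mathbb E_\pi|S|-\alpha B=\sum_k\big(k-j+\tfrac12\big)\big(\pi(|S|=k)-q(k)\big)>0.$$

This contradicts $\mathbb E_\pi|S|=\alpha\sum_nh_n\le\alpha B$, and proves the claim.

It follows that

$$\alpha h_n=\frac{\nu_n}{1+\nu_n}\,\pi\big(|S\setminus\{n\}|<B\big)\ge\frac{\alpha\nu_n}{1+\nu_n}.$$

Hence $\nu_n\le h_n/(1-h_n)=\mu_n\ell_n$.

We can now define the policy. When item $n$ is pulled and a slot is free, start a session with probability $\nu_n/(\mu_n\ell_n)$. In all other cases, serve the request and discard the copy. This policy is admissible and obeys the hard constraint. The database can track the sessions from the fetch history and the shared seed.

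To evaluate the policy we use the generalized Engset formula [10], which states the following. Suppose that each idle source $n$ attempts to seize one of $B$ servers at Poisson rate $\kappa_n$, and that blocked attempts are lost. Suppose that its holding times are independent and identically distributed with finite mean $\ell_n$, independently of the other sources. Then the long-run distribution of the set of busy sources is proportional to $\prod_{n\in S}\kappa_n\ell_n$ on $\{|S|\le B\}$.

Here $\kappa_n=\nu_n/\ell_n$, so the set of stored items has long-run distribution $\pi$. Sessions of item $n$ therefore start at rate $\alpha h_n/\ell_n$. Each has mean gain $v_n$, whatever happened before it began. The system regenerates whenever the cache empties, and $\pi(\emptyset)>0$. By Wald's identity and the renewal-reward theorem, the saving is

$$\sum_n\frac{\alpha h_nv_n}{\ell_n}=\alpha\sum_nu_n\ge\alpha_B\big(\beta c_f-D(B)\big)-\varepsilon.\qquad\blacksquare$$

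## References

[1] B. Abolhassani, J. Tadrous, A. Eryilmaz, and S. Yüksel, "Optimal push and pull-based edge caching for dynamic content," *IEEE/ACM Trans. Networking*, 2024. arXiv:2401.03613.

[2] B. Abolhassani, J. Tadrous, A. Eryilmaz, and E. Yeh, "Fresh caching for dynamic content," in *Proc. IEEE INFOCOM*, 2021.

[3] B. Abolhassani, A. Eryilmaz, and T. Hou, "SwiftCache: Model-based learning for dynamic content caching in CDNs," arXiv:2402.17111, 2024.

[4] A. Koley and C. Singh, "Fresh caching of dynamic contents using restless multi-armed bandits," arXiv:2404.12468, 2024.

[5] C. Gray and D. Cheriton, "Leases: An efficient fault-tolerant mechanism for distributed file cache consistency," in *Proc. ACM SOSP*, 1989.

[6] V. Duvvuri, P. Shenoy, and R. Tewari, "Adaptive leases: A strong consistency mechanism for the World Wide Web," *IEEE Trans. Knowledge and Data Engineering*, 2003.

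[7] P. Deolasee, A. Katkar, A. Panchbudhe, K. Ramamritham, and P. Shenoy, "Adaptive push-pull: Disseminating dynamic web data," in *Proc. WWW*, 2001.

[8] A. Nayyar and D. Teneketzis, "Decentralized detection with signaling," arXiv:1005.3062, 2010.

[9] M. R. Aminian, R. Niazadeh, and P. Nuti, "Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation," arXiv:2603.21532, 2026.

[10] J. W. Cohen, "The generalized Engset formulae," *Philips Telecommunication Review*, vol. 18, pp. 158–170, 1957.
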